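# Conditional Poisson Sampling in Sparse Three-Way Tables: The Log-Partition Function and the Disclosure Threshold

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine the sample size at which the two-way margins of a large sparse three-way table cease to reveal the table. Beyond that point, we find the exponential growth rate of the number of tables with the same margins.

The problem comes from the conditional Poisson sampling schemes of Fienberg and Rinaldo (2012a,b), abbreviated FR below. The log-partition function of such a scheme involves a sum over all nonnegative integer tables that satisfy the sampling constraints. The algorithms of FR apply when this sum has a closed form or can be bypassed by means of a cut. A basic case left out is the scheme that fixes all two-way margins of a three-way table. The tables in that sum form the reference set of the exact test of the model [12][13][23] (Diaconis and Sturmfels, 1998). They are also the tables that cannot be told apart when only the margins are published (Dobra and Fienberg, 2000).

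Fix $c>0$. Let $\mathbf x$ be an $n\times n\times n$ table of independent Poisson counts with mean $\mu=cn^{-3/2}$, so that the expected sample size is $N=cn^{3/2}$. Let $\mathcal S$ be the set of nonnegative integer tables with the same two-way margins as $\mathbf x$. The log-partition function at zero three-factor interaction is
$$\Psi=\log\sum_{\mathbf y\in\mathcal S}\prod_i\frac1{\mathbf y(i)!}.$$

Set $\Lambda(u)=u\log u$ and $g(u)=\Lambda(1+u)-\Lambda(u)$. For a nonnegative infinitely divisible random variable $W$ with finite mean and Laplace exponent $\varphi(t)=-\log\mathbb Ee^{-tW}$, let
$$J(W)=\int_0^\infty\Big(1-(1+\varphi(t))e^{-\varphi(t)}\Big)\frac{dt}{t^2}.$$
A constant $w$ has $J(w)=w$. Define
$$h(c)=\sup\Big\{\mathbb E\,g(c^2W_1W_2W_3)-J(W_1)-J(W_2)-J(W_3)\Big\},\qquad c_*=\inf\{c:h(c)>0\},\tag{1}$$
where the supremum is over independent variables of this kind. The function $h$ is nonnegative and nondecreasing.

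**Theorem 1.1.** *For every $c>0$, both $\Psi/N$ and $(\log|\mathcal S|)/N$ converge to $h(c)$ in $L^1$ as $n\to\infty$.*

A *basic move* adds $\pm1$, with alternating signs, to the eight cells of a $2\times2\times2$ subtable. We write whp for "with probability tending to one".

**Theorem 1.2.** *The constant $c_*$ satisfies $2.48<c_*<2.62$, and the following hold.*

*i. Let $c<c_*$. Then whp $\mathcal S$ consists of the $2^K$ tables obtained from $\mathbf x$ by applying a subset of $K$ disjoint basic moves, where $K$ is asymptotically Poisson with mean $c^4/4$. In particular, the margins determine all but $4K$ observations, and $\mathbb P(\mathcal S=\{\mathbf x\})\to e^{-c^4/4}$.*

*ii. For every $C>c_*$ there is an $\varepsilon>0$ with the following property. For all $c\in(c_*,C]$ we have $c\,h(c)\ge\varepsilon\log(c/c_*)$, and every estimator $\widehat{\mathbf x}$ based on the margins satisfies $\|\widehat{\mathbf x}-\mathbf x\|_1>\varepsilon n^{3/2}$ whp.*

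Since $\varepsilon$ does not vanish as $c\downarrow c_*$, the transition is discontinuous.

The theorems also bear on estimability. Under the conditional scheme, the number of identifiable three-factor parameters is the affine dimension of $\mathcal S$. Below $c_*$ it equals $K$. Above $c_*$ it is at least $(h(c)/\log3-o(1))N$, because whp all tables in $\mathcal S$ have entries at most 2 (section 5.2). The same lower bound holds for the adjusted degrees of freedom $|\mathcal F|-d_F$ of FR, which is the dimension of the polytope of nonnegative real tables with the observed margins. We do not locate the threshold for this real relaxation, which may lie below $c_*$, and we do not give an efficient reconstruction algorithm.

The proof has three steps. The first two rest on a description of the posterior distribution near a cell, given in section 3.

1. **Lower bound (section 4.1).** We gradually replace the marginal totals by noisy observations of individual cells, and control the change of entropy by convexity.

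2. **Upper bound (section 4.2).** We grow the table by one level of each variable at a time. The observations in a new slice form a matching in a locally tree-like graph, and the entropy of such a matching is bounded by a function of its marginals.

3. **From counting to disclosure (section 5).** A count of maps by genus shows that the only tables in $\mathcal S$ close to $\mathbf x$ come from basic moves. Vanishing entropy then excludes the distant ones.

### Relation to Earlier Work

Worst-case hardness results for three-way tables with given two-way margins are due to Irving and Jerrum (1994) and De Loera and Onn (2004). Petra and Schnörr (2014) studied the random sparse problem as a model of tomography, and gave sufficient conditions for recovery by linear programming. Bresler et al. (2024, 2025) studied the non-partite analogue, the recovery of a random hypergraph from its projection. They found the critical exponents, including the exponent $3/2$ for triples. For hypergraphs with independent edges, Adomaityte et al. (2022) predicted a discontinuous transition for planted matchings by the cavity method. To our knowledge, neither a sharp threshold nor the limit in theorem 1.1 was known for tables.

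We use several established techniques: interpolation (Guerra, 2003; Montanari, 2005), the growth scheme of Aizenman et al. (2003), and decorrelation by revealing part of the signal (Montanari, 2008). Coja-Oghlan et al. (2018) combined them for random factor graphs. Their arguments attach new constraints at independent random positions, which is not possible in a table, where the design is fixed. Section 3 and the slice argument of section 4.2 replace that randomness.

## 2 Reformulation as a Matching Problem

A *line* in direction $i$ is a set of $n$ cells that differ only in coordinate $i$. The margins are the $3n^2$ line sums $t_\ell$. Put $q=n\mu$, so that
$$nq^2=c^2,\qquad q^3=c^2\mu,\qquad n^2q=N.$$
Throughout, $c$ ranges over a compact subset of $(0,\infty)$.

We use three facts about a finite Poisson process $S$ with intensity $m$ (Last and Penrose, 2018, chapters 4, 18 and 19). The first is Mecke's formula
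$$\mathbb E\sum_{y\in S}F(S,y)=\int\mathbb EF(S+y,y)\,m(dy),$$
together with its version for tuples of distinct points. For the other two, put $D_yF=F(S)-F(S-y)$. Then $\operatorname{Var}F\le\mathbb E\sum_{y\in S}(D_yF)^2$, and the derivative of $\mathbb EF$ under the intensity $tm$, at $t=1$, is $\mathbb E\sum_{y\in S}D_yF$.

### 2.1 Records, Decoys and Split Lines

Fix $\delta\in(0,1]$, $s\in[0,1]$, and nonnegative compound Poisson variables $V_1,V_2,V_3$ with bounded jumps. Each line is independently *split* with probability $s$, and is otherwise *whole*. A whole line is a single *bin* of weight $\delta$. A split line in direction $i$ consists of $n$ bins, one for each cell, with independent weights distributed as $\delta+V_i$. Thus each cell belongs to three bins.

Each observation leaves one *record* in each of the three bins of its cell. A bin of weight $w$ also receives a Poisson$(qw)$ number of *decoy* records. Records carry independent uniform labels, which serve only to distinguish them. The *data* are the bins, their weights and their records. We write $S$ for the process of observations and decoys, which is Poisson given the bins and weights.

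A *link* is a triple of records, one from each bin of some cell. The observations form a set $M$ of disjoint links. By Bayes' formula,
$$\mathbb P(M\mid\text{data})\propto\prod_{\tau\in M}z_\tau,\qquad z_\tau=\frac{\mu}{q^3w_1w_2w_3}=\frac1{c^2w_1w_2w_3},\tag{2}$$
where $w_1,w_2,w_3$ are the weights of the bins of $\tau$.

Let $p_\tau$ be the posterior probability that $\tau\in M$. Let $a(E)$ be the posterior probability that all records in the set $E$ are decoys, and put $a_e=a(\{e\})$. Let $z=1/(c^2\delta^3)$, and let $\deg e$ be the number of links containing $e$. Removing records one at a time gives
$$a(E)\ge\prod_{e\in E}(1+z\deg e)^{-1}.\tag{3}$$

A *pair on a line* $\ell$ consists of one record from each of the two other bins of some cell of $\ell$. The numbers of pairs at the different cells of $\ell$ are independent, and all their moments are $O(1/n)$. Hence the number of pairs on a line, and the degree of a record on it, have bounded moments of all orders. This remains true after adding a bounded number of points to $S$, and it provides all the uniform integrability used below.

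### 2.2 The Conditional Entropy

Let $H_{\delta,s}(c)$ be the conditional entropy of $M$ given the data, and put $H_\delta=H_{\delta,0}$. We also allow $\delta=s=0$. In that case $M$ is uniform over the $Z_0$ ways of partitioning the records into links, and $H_0=\mathbb E\log Z_0$.

A table $\mathbf y\in\mathcal S$ arises from $\prod_\ell t_\ell!/\prod_i\mathbf y(i)!\ge1$ of these partitions. Therefore $\Psi$ and $\log|\mathcal S|$ both lie within $\sum_\ell\log t_\ell!$ of $\log Z_0$. This error has expectation $O(n^2q^2)=o(N)$.

For $s=0$ define
$$\alpha=-\mathbb E\sum_\tau\Lambda(p_\tau),\qquad\beta=-\mathbb E\sum_\tau\Lambda(1-p_\tau),\qquad\omega=-\mathbb E\sum_e\Lambda(a_e).$$
All three are $O(N)$, as are the expected numbers of links and records.

**Lemma 2.1.** *Let $s=0$.*

*i. $H_0\le H_\delta\le H_0+3Ng(\delta)$ and $\omega\le3Ng(\delta)$.*

*ii. $cH_\delta'(c)=\alpha+\omega$ for every $\delta\ge0$.*

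*iii. $\mathbb E|\log Z_0-H_0|=o(N)$.*

*Proof.* Revealing the decoys reduces the model to $\delta=0$. The entropy of what is revealed is at most $-\mathbb E\sum_e[\Lambda(a_e)+\Lambda(1-a_e)]$. On average there are $3(1+\delta)N$ records, of which $3\delta N$ are decoys. Jensen's inequality then bounds this sum by $3Ng(\delta)$, which proves *i*.

Let $F=-\log\mathbb P(M\mid\text{data})$. Then $D_yF=-\log p_y$ for an observation $y$, and $D_yF=-\log a_y$ for a decoy. The explicit dependence of $F$ on $c$ contributes nothing to $H_\delta'$, because the score has conditional mean zero. Conditioning on the data gives *ii*.

In the same way,
$$\operatorname{Var}F\le\mathbb E\sum_\tau p_\tau\log^2p_\tau+\mathbb E\sum_ea_e\log^2a_e=O(N).$$
For $\delta=0$ we have $F=\log Z_0$, which proves *iii*. ■

Theorem 1.1 is therefore equivalent to $H_0(c)/N\to h(c)$. Note also that $H_\delta$ is nondecreasing in $c$, with derivative $O(N)$.

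## 3 The Posterior Distribution Near a Cell

In this section $\delta>0$ and the $V_i$ are fixed. Let $\ell_1,\ell_2,\ell_3$ be the lines through the cell $o=(1,1,1)$. For a cell $x\in\ell_i\setminus\{o\}$, we call the two other lines through $x$ its *arms*. An arm is specified by two levels: a *central* one, which is a coordinate of $o$, and an *outer* one. Each outer level belongs to exactly two arms.

A *visitor* $y_b$ to an arm $b$ is an independent extra point. With probability $\delta/(1+\delta)$ it is a decoy on $b$. Otherwise it is an observation at a uniformly chosen cell of $b$. Let $e_b$ be its record on $b$. Mecke's formula turns sums over records on whole arms into expectations with visitors added.

For a fixed finite set $\Gamma$ of arms, let $y_\Gamma$ consist of one visitor to each. For $b\in\Gamma$, set
$$\Delta_{\Gamma,b}(n,c,s)=\mathbb E\Big[\big|a_{e_b}(S+y_\Gamma)-a_{e_b}(S+y_b)\big|\,;\ \text{all arms in }\Gamma\text{ are whole}\Big].$$

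**Lemma 3.1.** *On every compact interval of positive values of $c$, $\int\Delta_{\Gamma,b}\,dc\to0$, uniformly in $s$.*

*Proof.* We condition only on $b$ being whole, and agree to ignore decoy visitors on split arms. This can only increase the expectation.

Fix a small $\eta>0$. Realize the process at parameter $c$ as $S_c=S_{c-\eta}+Q$, where $Q$ is an independent increment. By Mecke's formula, $A_c=a_{e_b}(S_c+y_b)$ is the conditional probability that $y_b$ is a decoy, given the data and the identity of $e_b$. If $Q$ is revealed as well, this probability becomes $A_{c-\eta}$. Hence, with $m(c)=\mathbb EA_c^2\in[0,1]$,
$$\mathbb E(A_c-A_{c-\eta})^2=m(c-\eta)-m(c).\tag{4}$$

Let $y'$ consist of the visitors other than $y_b$. By symmetry, we may apply to $y'$ a uniformly random relabeling of the levels that fixes the two levels of $b$. We claim that the laws of $Q+y'$ and $Q$ are then at total variation distance $o(1)$. Here we let $Q$ carry whole-line decoys on every line, and ignore them on split lines.

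Condition on the types of the visitors. Whp the free coordinates of those that are observations differ from all other levels involved. The likelihood ratio of $Q+y'$ to $Q$ is then the number of copies of this configuration in $Q$, divided by its mean. Group pairs of copies according to the points they share. This shows that the variance of the ratio is at most a constant, depending on $\eta$, times
$$\sum_{\varnothing\ne B\subseteq\Gamma\setminus\{b\}}n^{|B|/2-v(B)},$$
where $v(B)$ is the number of levels that occur in $B$ but not in $b$.

If $B\cup\{b\}$ involves only one central level, then $v(B)=|B|$. Otherwise it involves at least two central levels and at least $(|B|+1)/2$ outer levels, so $v(B)\ge(|B|+1)/2$. The variance tends to zero, and the claim follows.

By the claim, we may add $y'$ to $Q$ in (4) at a cost of $o(1)$. Comparing both terms of $\Delta_{\Gamma,b}$ with $A_{c-\eta}$ gives
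$$\Delta_{\Gamma,b}\le2\sqrt{m(c-\eta)-m(c)}+o(1).$$
The integral of the right side is $O(\sqrt\eta)+o(1)$, and $\eta$ is arbitrary. ■

Call a convergent sequence of parameters $(c_n,s_n)$ *regular* if every $\Delta_{\Gamma,b}$ tends to zero along it. Here $n$ may run through a subsequence. There are countably many choices of $(\Gamma,b)$, so lemma 3.1 has the following consequence. An asymptotic inequality between bounded quantities that holds along all regular sequences also holds after integration in $c$ at fixed $s$, and after integration in $(c,s)$.

To a pair $\{e,e'\}$ whose bins have weights $w,w'$ we assign the value
$$u=\frac{a(\{e,e'\})}{c^2ww'}\le\frac1{c^2\delta^2}.\tag{5}$$
Let $\xi_i$ be the point process formed by the values of the pairs on $\ell_i$.

**Proposition 3.2.** *Every regular sequence has a subsequence along which the following hold.*

*i. The triple $(\xi_1,\xi_2,\xi_3)$ converges in law. Given certain random intensities $\nu_1,\nu_2,\nu_3$ of bounded mass, the limit consists of three independent Poisson processes.*

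*ii. For any choice of at most one pair from each $\ell_i$, the value of $a$ on their union differs by $o_P(1)$ from the product of its values on the chosen pairs. This holds simultaneously for all choices.*

*Proof.* Consider $S+y_\Gamma$, with all arms of $\Gamma$ whole. Let $D$ be the largest value of $|a(E)-\prod_{e\in E}a_e|$ over the sets $E\subseteq\{e_b:b\in\Gamma\}$.

If all visitors are decoys, then by (2), conditioning on some of them being decoys amounts to deleting them. The chain rule therefore writes $a(E)$ as a product of terms $a_{e_b}(S+y_{\Gamma'})$ with $\Gamma'\subseteq\Gamma$. By regularity,
$$\mathbb E[D;\ \text{all visitors are decoys}]\to0.$$

The variable $D$ is a function of the data and the identities of the $e_b$. Given these, $M$ follows (2) conditioned on the $e_b$ coming from distinct points. So the conditional probability that all visitors are decoys is at least $a(\{e_b:b\in\Gamma\})$, which is bounded away from zero in probability by (3). Thus $D\to0$ in probability. A second use of regularity gives
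$$a(E)=\prod_{e_b\in E}a_{e_b}(S+y_b)+o_P(1)\qquad\text{in }S+y_\Gamma.\tag{6}$$

First moment bounds show that whp:

- there is no pair at $o$, and no link at any cell of the lines $\ell_i$;
- the pairs on these lines occupy distinct cells;
- their records come from distinct points of $S$.

On this event, if a record of one of these pairs lies on a split arm, then it belongs to no link. Such a record is surely a decoy and has no effect on the posterior.

Mecke's formula now expresses the expectation of a sum over $d$ distinct pairs, up to $o(1)$, as a sum over $d$ distinct cells, with a visitor on each of their whole arms. A cell carries the factor $q^2\bar w\bar w'$, where $\bar w=1+\delta$ for a whole arm and $\bar w=w$ for a split one. Since $nq^2=c^2$, statement *ii* follows from (6).

For *i*, let $a^\circ_b$ equal $a_{e_b}(S+y_b)$ if $b$ is whole, and $1$ if $b$ is split. Writing $b,b'$ for the arms of $x$, define
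$$\nu_{i,n}=\sum_{x\in\ell_i\setminus\{o\}}q^2\bar w\bar w'\ \mathrm{Law}\Big(\frac{a^\circ_ba^\circ_{b'}}{c^2ww'}\ \Big|\ S,\text{ bins and weights}\Big).$$
The visitors are independent. By (6), for bounded continuous $f_i$, the joint factorial moments therefore satisfy
$$\mathbb E\prod_{i=1}^3\ \sum_{\substack{u_1,\dots,u_{d_i}\\ \text{distinct points of }\xi_i}}\ \prod_jf_i(u_j)=\mathbb E\prod_{i=1}^3\nu_{i,n}(f_i)^{d_i}+o(1).$$
The mass of $\nu_{i,n}$ is an average of independent identically distributed terms, and it converges to a constant in every $L^p$. Pass to a subsequence along which the $\nu_{i,n}$ converge jointly in law. The limiting factorial moments are those of the mixed Poisson processes in *i*. They grow at most exponentially, so they determine the law. ■

## 4 Evaluation of the Log-Partition Function

### 4.1 The Lower Bound

**Proposition 4.1.** $\liminf H_0(c)/N\ge h(c)$.

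*Proof.* Fix $\delta>0$ and the $V_i$. At $s=1$ the cells are independent. A cell with weights $w_1,w_2,w_3$ has exactly one record in each bin with probability $(1+o(1))\mu(1+c^2w_1w_2w_3)$. In that case the odds against an observation are $c^2w_1w_2w_3$. Since $g$ is increasing,
$$\liminf H_{\delta,1}/N\ge\mathbb E\,g\Big(c^2\prod_i(\delta+V_i)\Big)\ge\mathbb E\,g(c^2V_1V_2V_3).\tag{7}$$

The derivative $-\partial_sH_{\delta,s}$ is the sum, over the $3n^2$ lines, of the entropy with that line whole minus the entropy with that line split. By symmetry it suffices to treat $\ell=\ell_i$. In both versions, attach to the cells of $\ell$ independent weights $W_x$ distributed as $\delta+V_i$.

Let $A$ be the data, including these weights but not the records on $\ell$. Let $B$ be the vector of counts in the bins of $\ell$, and let $M'$ be $M$ with its records on $\ell$ erased. The law of $(M',A)$ is the same in both versions. Given $M'$ and all the data, the remaining entropy of $M$ is $O(q^2)$, since it comes from bins of $\ell$ that hold the record of an observation and at least one other record. In both versions, therefore, the conditional entropy of $M$ equals
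$$H(M'\mid A)-I+O(q^2),\qquad I=H(B\mid A)-H(B\mid M',A).$$
The last term of $I$ is the entropy of the decoy counts. In the split version, a cell without a pair contributes equally to both terms of $I$, and we drop such cells.

Suppose there are $L$ pairs on $\ell$. The posterior of $M'$ given $A$ has the form (2), with a factor $\mu/(q^2ww')=q/(c^2ww')$ for each pair on $\ell$ that it uses. So $\ell$ contains two or more observations with conditional probability $O(q^2L^2)$. It contains exactly one, at the cell $x$, with conditional probability $qu_x(1+O(qL))$. Here $u_x$ is the sum of the values (5) of the pairs at $x$, computed as if $\ell$ held no observation. Whp the nonzero $u_x$ are exactly the points of $\xi_i$. Put $U=\sum_xu_x$.

Each count vector appearing in $I$ is thus a unit vector with probabilities close to certain numbers $qb_j$, and has total at least two with probability of order $q^2$. Its entropy is $\sum_j[qb_j-\Lambda(qb_j)]$, up to an error of expectation $o(q)$. For the lower estimate, keep only the outcomes with total at most one. For the upper estimate, compare with independent Poisson laws of the same means. Consequently
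$$I_{\rm whole}=q\,\mathbb E\big[U(1-\log q)-\Lambda(\delta+U)+\Lambda(\delta)\big]+o(q),$$
$$I_{\rm split}=q\,\mathbb E\Big[U(1-\log q)-\sum_x\big(\Lambda(W_x+u_x)-\Lambda(W_x)\big)\Big]+o(q).$$
The $n^2$ lines in direction $i$ therefore contribute $N(T_i+o(1))$ to $-\partial_sH_{\delta,s}$, where
$$T_i=\mathbb E\Big[\Lambda(\delta+U)-\Lambda(\delta)-\sum_x\big(\Lambda(W_x+u_x)-\Lambda(W_x)\big)\Big].$$

We apply proposition 3.2 along a regular sequence. Let $\varphi$ be the Laplace exponent of $V_i$, and let $\chi(t)=\int(1-e^{-tu})\,\nu_i(du)$. The $W_x$ are independent of the $u_x$, and
$$\Lambda(v)=\int_0^\infty\big(e^{-tv}-1+v(1-e^{-t})\big)\frac{dt}{t^2}.$$
Hence
$$T_i\to\mathbb E\int_0^\infty e^{-\delta t}\big(e^{-\chi}-1+\chi e^{-\varphi}\big)\frac{dt}{t^2}\ \ge\ -J(V_i).$$
The inequality holds because $e^{-\chi}+\chi e^{-\varphi}$ is smallest at $\chi=\varphi$.

Integrate over $s\in[0,1]$ and over a short interval of values of $c$. Then use (7), lemma 2.1 and the monotonicity of $H_0$. Shrinking the interval and letting $\delta\to0$ gives
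$$\liminf H_0(c)/N\ge\mathbb E\,g(c^2V_1V_2V_3)-\sum_iJ(V_i).$$

Finally, let $W$ be admissible in (1), with drift $b$. Restrict its Lévy measure to $[1/k,k]$, and replace the drift by jumps of size $1/k$ at rate $bk$. This does not increase the Laplace exponent, so it does not increase $J$. The resulting compound Poisson variables converge in law to $W$, and Fatou's lemma completes the proof. ■

In particular, $h$ is finite. It is also continuous, because $g(tu)\le g(u)+\log t$ for $t\ge1$.

### 4.2 The Upper Bound

From now on $s=0$. A *slice* is the set of cells with one coordinate fixed. Let $Y(c)$ be the conditional entropy, given the data, of the links of $M$ in a given slice.

**Lemma 4.2.** *For fixed $\delta>0$, $\ nY\le\alpha-\beta+\frac23\omega+o(N)$, uniformly in $c$.*

*Proof.* Form a bipartite multigraph whose vertices are the records on the $2n$ lines contained in the slice. Each link in the slice joins two vertices, and the links of $M$ form a matching. There are $O(\sqrt n)$ vertices. On average, $O(1)$ of them share a line with another vertex.

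Condition on the points of $S$ that produce the vertices. Between vertices that are alone on their lines, the edges outside $M$ have independent Poisson multiplicities with mean at most $(1+\delta)q$. For fixed $R$, these vertices therefore span $O(1)$ cycles of length at most $R$ on average.

Delete the edges on those cycles, the edges at vertices that share a line, and the edges at vertices of degree greater than $D$. Summed over $n$ parallel slices, the expected number of deleted edges is $O(N/D)+o(N)$. The status of each deleted edge has entropy at most $\log2$.

In the remaining graph, (3) shows that every vertex is uncovered with probability at least $1/(1+zD)$. Lemma A.1 of the appendix then bounds the entropy of the remaining matching. Each deleted edge changes that bound by $O(1)$.

Sum over the $n$ slices. They contain every link once, and they contain the records of two of the three directions. Letting $n$, then $R$, then $D$ tend to infinity gives the result. ■

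**Lemma 4.3.** *Along a regular sequence with $s_n=0$ and $c_n\to c$,*
$$\limsup(\alpha-2\beta)/N\le h(c)+3\delta.$$

*Proof.* Pass to a subsequence as in proposition 3.2. Let $W_i$ be $\delta$ plus the sum of the points of the limit of $\xi_i$. Given the $\nu_i$, the $W_i$ are independent and infinitely divisible with finite means. Note that $z\,a(\{e,e'\})=u/\delta$ for a pair of value $u$.

Add an observation $y$ at $o$. Whp its record on $\ell_i$ belongs only to the link $y$ and to the links it forms with the pairs on $\ell_i$. By (2) and proposition 3.2,
$$\frac{1-p_y}{p_y}\ \Longrightarrow\ z^{-1}\prod_i\frac{W_i}\delta=c^2W_1W_2W_3.$$
For any function $f$ we have $\mathbb E\sum_\tau f(p_\tau)=\mathbb E\sum_{\tau\in M}f(p_\tau)/p_\tau$. Also, $-\Lambda(p)-\Lambda(1-p)=p\,g((1-p)/p)$. Mecke's formula therefore gives
$$(\alpha+\beta)/N\to\mathbb E\,g(c^2W_1W_2W_3).\tag{8}$$

Now add instead a decoy $e$ on $\ell_i$. In the limit $1/a_e=W_i/\delta$, and the links containing $e$ have probabilities $u/W_i$. Group the terms of $\beta$ by their record in direction $i$, and convert the sum over records into a sum over decoys with weights $1/a_e$. On average there are $\delta N$ decoys in direction $i$, so
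$$\beta/N\to\mathbb E\sum_{u}(W_i-u)\log\frac{W_i}{W_i-u}=\mathbb E\int W_i\log\Big(1+\frac u{W_i}\Big)\nu_i(du).$$

Condition on $\nu_i$, and let $\varphi$ be the Laplace exponent of $W_i$. We have $\log(1+u/w)=\int_0^\infty e^{-tw}(1-e^{-tu})\,dt/t$. So the conditional expectation of the last integral is
$$\int_0^\infty\varphi'(t)e^{-\varphi(t)}\big(\varphi(t)-\delta t\big)\frac{dt}t=J(W_i\mid\nu_i)-\delta,$$
where we integrated by parts in the definition of $J$. Thus $\beta/N\to\mathbb EJ(W_i\mid\nu_i)-\delta$ for each $i$.

Subtract these three limits from (8), and apply (1) conditionally on the $\nu_i$. ■

**Proof of theorem 1.1.** We display the dependence of $H_0$ on $n$, and put $\theta=(1-1/n)^{3/2}$. In the model without decoys, reveal the links of $M$ in the three slices with a coordinate equal to $n$. What remains is the model with $n-1$ levels and parameter $\theta c$. Decoys can only increase the conditional entropy of a slice, so for any $\delta>0$,
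$$H_0^{(n)}(c)\le H_0^{(n-1)}(\theta c)+3Y(c).\tag{9}$$

Fix $0<c_1<c_2$, and let $G_n=\int_{c_1}^{c_2}H_0^{(n)}(c)\,dc/c$. Integrate (9) against $dc/c$ over $[c_1/\theta,c_2/\theta]$. By lemma 2.1, the left side becomes
$$G_n+\frac3{2n}\Big(\int_{c_1}^{c_2}(\alpha+\omega)\frac{dc}c+O\big(g(\delta)n^{3/2}\big)+o(n^{3/2})\Big).$$
Here $\alpha$ and $\omega$ refer to the model with decoys, and the implied constant does not depend on $\delta$.

Since $Y=O(\sqrt n)$, the right side becomes $G_{n-1}+3\int_{c_1}^{c_2}Y\,dc/c+o(\sqrt n)$. Using lemma 4.2 and the bound on $\omega$, and then lemmas 3.1 and 4.3, we get
$$\begin{aligned}G_n-G_{n-1}&\le\frac3{2n}\Big(\int_{c_1}^{c_2}(\alpha-2\beta)\frac{dc}c+O\big(g(\delta)n^{3/2}\big)+o(n^{3/2})\Big)\\&\le\frac32\sqrt n\,\Big(\int_{c_1}^{c_2}h(c)\,dc+O\big(\delta+g(\delta)\big)+o(1)\Big).\end{aligned}$$
Summing over $n$ and letting $\delta\to0$,
$$\limsup\int_{c_1}^{c_2}\frac{H_0(c)}N\,dc=\limsup\frac{G_n}{n^{3/2}}\le\int_{c_1}^{c_2}h(c)\,dc.$$
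As $H_0$ is monotone and $h$ is continuous, $\limsup H_0(c)/N\le h(c)$ for every $c$. Together with proposition 4.1 and section 2.2, this proves the theorem. ■

## 5 Determination of the Threshold

From now on $\delta=0$. A way of relinking the records of $k$ numbered observations is a pair $(\pi,\sigma)$ of permutations of $\{1,\dots,k\}$, where link $j$ takes its three records from observations $j$, $\pi(j)$ and $\sigma(j)$. The relinking is valid when one coordinate is constant on the cycles of $\pi$, another on the cycles of $\sigma$, and the third on the cycles of $\sigma\pi^{-1}$. So it is valid for exactly $n^v$ placements of the observations, where
$$v=\operatorname{cyc}(\pi)+\operatorname{cyc}(\sigma)+\operatorname{cyc}(\sigma\pi^{-1}).\tag{10}$$

### 5.1 Tables Close to the Observed One

**Lemma 5.1.** *For every $C$ there is an $\varepsilon>0$ such that, uniformly for $c\le C$, the following holds whp. The basic moves that can be applied to $\mathbf x$ are disjoint, and the tables $\mathbf y\in\mathcal S$ with $\|\mathbf y-\mathbf x\|_1\le2\varepsilon n^{3/2}$ are exactly those obtained by applying a subset of them. The number $K$ of these moves is asymptotically Poisson with mean $c^4/4$.*

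*Proof.* Let $\mathbf y\in\mathcal S$. The records of the observations in $(\mathbf x-\mathbf y)_+$ can be relinked to form $(\mathbf y-\mathbf x)_+$. These two tables have disjoint supports, and two records of an observation determine its cell. Hence none of $\pi,\sigma,\sigma\pi^{-1}$ has a fixed point.

Decomposing into orbits, we may consider pairs $(\pi,\sigma)$ that act transitively on $k$ observations. Such a pair encodes a bipartite map with $k$ edges, whose genus $\gamma$ is given by $v=k+2-2\gamma$. Each rooted map arises from $(k-1)!$ pairs.

There are at most $C_0^kk^{2\gamma}$ rooted maps with $k$ edges and genus $\gamma$, for an absolute constant $C_0$. To see this, delete the edges of a spanning tree of the dual map. What remains is a one-face map, made of a plane tree and $2\gamma$ further edges. The original map can be rebuilt from the following choices:

- the tree, in at most $4^k$ ways;
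- the positions of the $4\gamma$ extra half-edges, in at most $4^k$ ways;
- their pairing, in at most $(2k)^{2\gamma}$ ways;
- the deleted edges, which are noncrossing chords of the single face, in at most $9^k$ ways;
- the root, in at most $2k$ ways.

By (10), the expected number of transitive relinkings of size $k$ is at most
$$\sum_\gamma C_0^kk^{2\gamma}n^{k+2-2\gamma}\mu^k\le(k+2)\max(k,n)^2\Big(\frac{C_0\,c\max(k,n)}{n^{3/2}}\Big)^k.$$
For $\varepsilon=1/(2C_0C)$, the sum of these bounds over $5\le k\le\varepsilon n^{3/2}$ tends to zero.

The sizes $k\le2$ are impossible. For $k=3$ we have $v=3$, and the expected number is $o(1)$. The same is true for $k=4$ unless $v=6$. In that case the three permutations are the three fixed-point-free involutions, and whp the six levels are distinct. This is a basic move.

The expected number of applicable basic moves is $(1+o(1))\,2\binom n2^3\mu^4\to c^4/4$. Any $j$ of the four required observations, with $1\le j\le3$, span more than $3j/2$ levels. So the configuration is strictly balanced, and the usual method of moments applies (Janson et al., 2000, chapter 3). It gives the Poisson limit. It also shows that whp these configurations share no level and their occupied cells have count one. ■

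### 5.2 Proof of Parts i and ii of Theorem 1.2

Call a table in $\mathcal S$ *far* if its distance from $\mathbf x$ exceeds $2\varepsilon n^{3/2}$.

Let $K'$ be the number of cells whose three line sums are all at least 2. Then
$$\mathbb EK'=O\big(n^3(q^6+\mu q^3+\mu^2)\big)=O(1).$$
Similarly, whp no cell has all three line sums at least 3. So whp every $\mathbf y\in\mathcal S$ has entries at most 2, and its weight $\prod_i1/\mathbf y(i)!$ lies in $[2^{-K'},1]$.

Let $M'$ be an independent draw from the posterior. Its table $\mathbf x'$ is chosen from $\mathcal S$ with probability proportional to these weights. Moreover,
$$\tfrac12\mathbb E\|\mathbf x-\mathbf x'\|_1\le\mathbb E|M\setminus M'|=\mathbb E\sum_\tau p_\tau(1-p_\tau)\le\alpha=cH_0'(c).\tag{11}$$

*Part i.* Choose $c'$ with $c<c'<c_*$. Then $H_0(c')=o(N)$, so there are $c_n\in[c,c']$ at which the right side of (11) is $o(N)$. At $c_n$, therefore, whp $\mathbf x'$ is not far.

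On the other hand, suppose that a far table exists. Outside an event of probability $o(1)$, lemma 5.1 shows that $\mathbf x'$ is then far with conditional probability at least $2^{-K-K'-1}$. Since $K+K'$ is bounded in probability, whp no far table exists at $c_n$.

The existence of a far table is preserved when observations are added. So whp none exists at $c$ either, and lemma 5.1 finishes the proof.

*Part ii.* For $c>c_*$, theorem 1.1 gives $|\mathcal S|\ge e^{h(c)N/2}$ whp, while only $2^K$ tables are not far. Hence $\mathbf x'$ is far whp.

By (11), $\liminf cH_0'(c)/n^{3/2}\ge\varepsilon$. Integrating from $c_*$ and using Fatou's lemma gives $c\,h(c)\ge\varepsilon\log(c/c_*)$.

Given the margins, $\mathbf x$ and $\mathbf x'$ are independent and identically distributed. Jensen's inequality and the triangle inequality therefore give
$$\mathbb P\big(\|\widehat{\mathbf x}-\mathbf x\|_1\le\varepsilon n^{3/2}\big)^2\le\mathbb P(\mathbf x'\text{ is not far})\to0.\qquad■$$

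### 5.3 Numerical Bounds

For the upper bound on $c_*$, take each $W_i$ in (1) to be the constant $(5/c^2)^{1/3}$. Then $h(c)>0$ as soon as $c^2>135/g(5)^3=6.833\ldots$, so $c_*<2.62$.

For the lower bound we use the first moment of $Z_0$. Condition on a sample size $m=(1+o(1))N$. By (10), $\mathbb EZ_0$ is the coefficient of the identity in $\Omega^3$, where
$$\Omega=\sum_\pi n^{\operatorname{cyc}(\pi)-m}\,\pi$$
is an element of the group algebra of the symmetric group on $m$ letters.

Let $d_\lambda$ be the dimension of the irreducible representation of shape $\lambda$. On that representation, $\Omega$ acts as the scalar $\prod_{(i,j)\in\lambda}(1+(j-i)/n)$ (Jucys, 1974). Therefore
$$\mathbb EZ_0=\sum_{\lambda\vdash m}\frac{d_\lambda^2}{m!}\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}n\Big)^3.$$
There are $e^{o(N)}$ terms, and only shapes with at most $n$ rows contribute.

Let $r_1,r_2,\dots$ be the row lengths that exceed $n^{0.9}$, and let $L$ be their sum. Splitting the entries of a standard tableau among these rows and the rest of the shape gives
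$$\frac{d_\lambda^2}{m!}\le\frac{m!}{(m-L)!\prod_j(r_j!)^2}.$$
In the product over boxes, the short rows contribute at most $e^{o(N)}$. A long row of length $r$ contributes at most $\big[\binom{n+r}{n}r!/n^r\big]^3$. So each term is at most
$$e^{o(N)}\frac{m!}{(m-L)!\,n^{3L}}\prod_j\binom{n+r_j}n^3r_j!.$$

If $r\ge n^{1.1}$, then $\binom{n+r}n^3r!=(r/e)^re^{o(r)}$. If $n^{0.9}<r<n^{1.1}$, then $\binom{n+r}n^3r!\le(n^{1.45}/e)^r$ for large $n$. The last product is therefore at most $(\max(L,n^{1.45})/e)^Le^{o(N)}\le L!\,e^{o(N)}$. With $x=L/m$, Stirling's formula gives
$$\frac1N\log\mathbb EZ_0\le\max_{0\le x\le1}\big\{\Lambda(x)-\Lambda(1-x)+x(\log c^2-2)\big\}+o(1).$$

The maximum is zero when $\log c^2$ is at most the minimum of $2-\log x+\Lambda(1-x)/x$. That function has derivative $-(2x+\log(1-x))/x^2$. Its minimum is attained at the root $x_0=0.7968\ldots$ of $1-x=e^{-2x}$, and equals $-\log(x_0(1-x_0))$.

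By Markov's inequality and theorem 1.1, $h(c)=0$ whenever $c^2\le1/(x_0(1-x_0))=6.176\ldots$. Hence $c_*>2.48$, which completes the proof of theorem 1.2. ■

## Appendix: The Entropy of a Random Matching

The next lemma is a form of the known fact that the Bethe approximation is asymptotically exact for matchings in graphs of large girth (see Lelarge, 2017). We prove the version we need, using the recursion of Heilmann and Lieb (1972).

**Lemma A.1.** *Given $D$ and $a_0,\eta>0$, there is an $R$ with the following property. Let $G$ be a graph with degrees at most $D$ and no cycle of length at most $R$. Let $M$ be a random matching of $G$ that contains each edge $\tau$ with probability $p_\tau$, and leaves each vertex $e$ uncovered with probability $a_e\ge a_0$. Then*
$$H(M)\le B(p)+\eta|E(G)|,\qquad B(p)=\sum_\tau\big[\Lambda(1-p_\tau)-\Lambda(p_\tau)\big]-\sum_e\Lambda(a_e).$$

*Proof.* We may assume that all $p_\tau$ are positive. For $t\in(0,1]$ and $\tau=ee'$, put
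$$a^t_e=1-t\sum_{\tau\ni e}p_\tau\ge a_0,\qquad z^t_\tau=\frac{tp_\tau(1-tp_\tau)}{a^t_ea^t_{e'}}.$$
Let $Z_t$ be the sum over all matchings of the product of the $z_\tau^t$. Let $\pi^t_\tau$ be the edge probabilities of the corresponding Gibbs distribution, and set
$$f(t)=\log Z_t-\sum_\tau tp_\tau\log z^t_\tau-B(tp).$$

Gibbs' inequality gives $H(M)\le B(p)+f(1)$, and $f(0+)=0$. The partial derivatives of $B$ at $tp$ are $-\log z^t_\tau$. Hence
$$f'(t)=\sum_\tau(\pi^t_\tau-tp_\tau)\,\partial_t\log z^t_\tau,\qquad|\partial_t\log z^t_\tau|\le\frac4{a_0t}.$$
It suffices to show that $\pi^t_\tau/(tp_\tau)\to1$ uniformly as $R\to\infty$. We drop $t$ from the notation.

The numbers $r_{e,\tau}=a_e/(1-p_\tau)\in[a_0,1]$ satisfy
$$\frac1{r_{e,\tau}}=1+\sum_{\tau'=ee''\ne\tau}z_{\tau'}r_{e'',\tau'},\qquad\frac{p_\tau}{1-p_\tau}=z_\tau r_{e,\tau}r_{e',\tau}.$$
Let $r(G',e)$ be the Gibbs probability that $e$ is uncovered in a subgraph $G'$. Then
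$$\frac1{r(G',e)}=1+\sum_{\tau'=ee''\in G'}z_{\tau'}\,r(G'-e,e''),\qquad\frac{\pi_\tau}{1-\pi_\tau}=z_\tau\,r(G-\tau,e)\,r(G-e,e').$$

Started from $\tau$, the two recursions unfold along the same tree for at least $R/2-3$ steps. Let $\rho$ be the ratio of the Gibbs quantity to the corresponding $r_{e,\tau}$. At each node, $1/\rho$ is a weighted average of $1$ and of the ratios at its children, and the weight of $1$ is at least $a_0$.

It follows that the largest value of $\max(\rho,1/\rho)-1$ shrinks by a factor $1-a_0$ at each step toward the root. At the last level it is bounded in terms of $D$ and $a_0$, since $z_\tau\le a_0^{-2}$. This proves the required convergence. ■
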